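# BREAKING THE QUADRATIC BARRIER PER UPDATE: EXACT DYNAMIC OPTIMAL TRANSPORT FOR ALMOST ALL SAMPLE SIZES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dynamic optimal transport (OT) asks us to maintain an optimal transport plan while the input points move. Dynamic NETWORK SIMPLEX methods spend $O(n)$ time per iteration, but their total update time is not known to beat recomputation. We give an exact algorithm whose **total** update time is truly subquadratic, with no geometric assumption on the costs. For uniform measures on $n$ and $m=\Theta(n)$ points and polynomially bounded integer costs, it replaces an entire row or column of the cost matrix in expected amortized time $\sigma n^{1.96+o(1)}$. The factor $\sigma$ depends only on the two sizes, and for every $n$ it is $n^{o(1)}$ for almost all $m$. Some condition on the sizes is necessary, since the Online Matrix-Vector (OMv) conjecture excludes such a result when $m=n$. Under that conjecture, if $m=\lfloor\theta n\rfloor$ for a fixed algebraic number $\theta>0$, truly subquadratic updates are possible **if and only if $\theta$ is irrational**.

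## 1 INTRODUCTION

Let $\mathcal A$ be a set of $m$ sources and $\mathcal B$ a set of $n$ targets, with $m=\Theta(n)$. Each pair has an integer cost $c_{ab}\in[0,C]$, where $C=n^{O(1)}$. After all masses are multiplied by $mn$, OT between the uniform measures on $\mathcal A$ and $\mathcal B$ becomes

$$\min_{x\ge0}\ \sum_{a,b}c_{ab}x_{ab}\qquad\text{s.t.}\quad \sum_b x_{ab}=n\ \ \forall a,\qquad \sum_a x_{ab}=m\ \ \forall b. \tag{1}$$

Problem (1) can be solved in $n^{2+o(1)}$ time (Chen et al., 2022; van den Brand et al., 2023). When a single sample changes, one would like to do substantially less work.

Xu & Ding (2024) restart NETWORK SIMPLEX from the previous solution and implement each iteration in expected $O(n)$ time. Anonymous (2027) proposes the Bi-resolution Matrix Decomposition Tree to obtain this bound in the worst case, and leaves bounding the number of iterations open. Even $n$ iterations would bring the total back to quadratic time. Goranci et al. (2025) obtain sublinear updates for Euclidean matching, but only approximately and in fixed dimension. These works leave a basic question unanswered: *can exact OT with general costs be updated polynomially faster than it can be recomputed?*

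### 1.1 OUR CONTRIBUTIONS

An **update** moves one point, replacing its row or column of the cost matrix arbitrarily. Updates arrive online. After each one we must output an optimal plan and optimal dual variables.

Points may coincide, so the model also covers histograms whose weights are multiples of $1/m$ and $1/n$. Transferring $k$ units of weight takes $k$ updates. Amortized bounds refer to sequences of at least $n$ updates.

For $D\ge1$, let $\sigma_D(m,n)$ be the least $\sigma\ge1$ such that

$$(p+q)\,\bigl(D+|pn-qm|\bigr)\ \ge\ n/\sigma\qquad\text{for all integers }p,q\ge0,\ (p,q)\ne(0,0). \tag{2}$$

This measures how nearly a small group of $p$ sources can balance a small group of $q$ targets. For example, $\sigma_1(n,n)=n/2$, whereas $\sigma_1=O(1)$ for consecutive Fibonacci numbers.

**Theorem 1.1.** *There is a Las Vegas algorithm for exact dynamic OT with $n^{2+o(1)}$ expected preprocessing time and expected amortized update time*
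$$\sigma_1(m,n)\cdot n^{49/25+o(1)}.$$
*The bound holds for all costs and against an adaptive adversary. For every $n$ and $t\ge1$, at most $n^{1+o(1)}/t$ values $m=\Theta(n)$ have $\sigma_1(m,n)>t$.*

**Theorem 1.2.** *Fix a real algebraic number $\theta>0$, and let $m=\lfloor\theta n\rfloor$.*

1. *If $\theta$ is irrational, exact dynamic OT has expected amortized update time $O(n^{1.9998})$.*
2. *If $\theta$ is rational, then under the OMv conjecture no algorithm with polynomial preprocessing has amortized update time $O(n^{2-\varepsilon})$ for any $\varepsilon>0$. This holds even for costs in $\{1,2\}$.*

To our knowledge, these are the first truly subquadratic bounds for exact OT under online point updates with general costs.

**Why should the sizes matter?** When $m=n$, an optimal plan can split into $n$ separate pairs, whose dual variables can move independently. When $\sigma_1$ is small, no small group of points is nearly balanced, so most edges of every basic plan carry substantial flow. Moreover, after a few updates, every level set of the change in the dual variables cuts little flow. Together these facts show that each level set has few boundaries along the Euler tour of an earlier plan.

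We exploit this in two ways. We price a whole batch of iterations with a short list of rectangle queries. We also round the reduced costs relative to a small family of *reference solutions*, and show that whenever the rounding errors cannot be removed cheaply, a new reference makes progress on many edges at once.

## 2 PRELIMINARIES

Related work and the origins of our tools are discussed in Appendix A. The notation $\widehat O$ hides factors $n^{o(1)}$.

### 2.1 NOTATIONS AND PROPERTIES OF OT

A *flow* is a nonnegative vector $x$ on source–target edges. Its divergence $\operatorname{div}x$ is the outflow at a source and minus the inflow at a target. The *standard supply vector* $s^*$ equals $n$ at every source and $-m$ at every target. For a point set $S$, let $x(\partial S)$ be the total flow on edges with exactly one end in $S$.

For potentials $h$, the **reduced cost** is $r_{ab}(h)=c_{ab}-h_a+h_b$. We call $(x,h)$ a **tight pair** for $c$ if $r(h)\ge0$, the support of $x$ is a forest, and $r(h)=0$ on that support. By duality, a tight pair is optimal for the supplies $\operatorname{div}x$.

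**Proposition 2.1 (Known static tools).** *Consider a feasible network with $E$ edges, polynomially bounded integer data and no negative directed cycle. An integral minimum-cost flow can be found in $\widehat O(E)$ time (van den Brand et al., 2023). Shortest paths in its residual graph give certifying integer potentials in expected $\widehat O(E)$ time (Bernstein et al., 2022). Their magnitude is at most the number of vertices times the largest absolute cost. In an uncapacitated transportation instance, canceling cycles makes the support a forest in $\widehat O(E)$ time (Sleator & Tarjan, 1983).*

### 2.2 LIGHT EDGES AND LEVEL SETS

Fix $D$ and $\sigma\ge\sigma_D(m,n)$. The **$\eta$-components** of $x$ are the connected components formed by the edges with $x_e>\eta$, including isolated points. If the support is a forest, the number of support edges with $x_e\le\eta$ is less than the number of $\eta$-components.

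**Lemma 2.2.** *Let $x$ be supported on a forest with $O(n)$ points, and put $z=\operatorname{div}x-s^*$. For $\eta>0$, the number of $\eta$-components is*
$$O\bigl(\sigma(\eta+D)+\min\{\|z\|_0,\ \|z\|_1/\eta\}\bigr).$$

**Lemma 2.3.** *For a common cost function, suppose that $h$ and $h'$ have nonnegative reduced costs on $\operatorname{supp}x\cup\operatorname{supp}x'$. Suppose also that these vanish for $h$ on $\operatorname{supp}x$ and for $h'$ on $\operatorname{supp}x'$. Then every set $S=\{v:h_v-h'_v>\lambda\}$ satisfies*
$$x(\partial S)+x'(\partial S)\le\|\operatorname{div}x-\operatorname{div}x'\|_1.$$

Both proofs are in Appendix B.

## 3 THE REFERENCE SOLUTION TECHNIQUE

We use positive integer parameters $L,\tau,D$ satisfying

$$\tau\le D,\qquad \sigma D^2\le U:=\tau n,\qquad L\tau\le n. \tag{3}$$

Section 3.1 gives the algorithm, Section 3.2 implements its main subroutines, and Section 3.3 bounds the running time.

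### 3.1 THE OVERALL FRAMEWORK

**Phases.** We work in phases of $\tau$ updates and solve (1) from scratch at the start of each phase. The points present then, and the edges between them, are *old*.

To move a point, we add a *new* point with supply zero and transfer the supply to it. The emptied point remains until the phase ends, and its costs to later points are set to $C$. Thus every *current supply vector*, even in the middle of a transfer, differs from $s^*$ in at most $\tau+1$ coordinates and by $O(U)$ in $\ell_1$.

**References.** A **reference** is a tight pair $(x^k,h^k)$ for $c$ on the old points such that

$$\|\operatorname{div}x^k-s^*\|_1=O(U). \tag{4}$$

Reference $0$ is the initial solution. Every later reference will be the restriction to the old points of a tight pair whose divergence is within $\ell_1$ distance $8U$ of a current supply vector. New points carry $O(U)$ flow in such a pair, so (4) holds with one fixed constant.

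For an old edge $e$, put $\mu_e=\min_k r_e(h^k)$, and let $k(e)$ attain this minimum. We have $\mu_e\le2C$. Indeed, if $e=(a,b)$ and the edges $(a,b')$ and $(a',b)$ lie in $\operatorname{supp}x^0$, then $h^0_a-h^0_b\ge h^0_{b'}-h^0_{a'}\ge-C$.

Let $J$ be the bit length of $2C$, and put $K=\lceil1+JLm/n\rceil$. We will show that a phase has at most $K$ references. Choose a power of two $\gamma=\Theta(1/(K^2L))$, with a sufficiently small constant and $\gamma\le1/8$.

**Surrogate costs.** Let $\rho_e$ be $\mu_e$ rounded down to its leading $1+\log_2(1/\gamma)$ binary digits. The *class* of $e$ is $(k(e),\rho_e)$. Its *scale*, when $\mu_e>0$, is $\lfloor\log_2\mu_e\rfloor$. There are $O(KJ/\gamma)=\widehat O(L^4)$ classes.

Each edge is marked *explicit* or *implicit*, and edges at new points are always explicit. Define

$$\hat c_e=\begin{cases}c_e,& e\text{ explicit},\\ c_e-(\mu_e-\rho_e),& e\text{ implicit}.\end{cases}$$

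On old edges, $0\le c_e-\hat c_e\le\gamma\mu_e$. Hence **every reference is also a tight pair for $\hat c$**, whatever the marking. Write $\hat r$ for reduced costs under $\hat c$. An implicit edge of class $(k,\rho)$ satisfies

$$\hat r_{ab}(h)=\rho-g_a+g_b,\qquad g=h-h^k. \tag{5}$$

Edges with $\mu_e<4$ have no rounding error. An implicit edge is **critical** at $h$ if $\mu_e\ge4$ and $\hat r_e(h)<\rho_e/8$. In that case

$$r_e(h)<\rho_e/8+\gamma\mu_e\le\mu_e/4. \tag{6}$$

Finally, for a reference $k$ and a scale $j$, the *windows* are the intervals $[i2^{j+1},(i+2)2^{j+1})$ with $i\in\mathbb Z$. An old point $v$ belongs to a window if $h_v-h^k_v$ lies in it. A window is *crowded* if more than $n/(KL)$ points belong to it.

**Algorithm 1: Processing one update.**

1. Add the new point. Extend the previous tight pair to it, giving a tight pair $(x^\circ,h^\circ)$ for $c$. Mark all old edges implicit. If more than $n^2/L$ edges are critical at $h^\circ$, restrict this pair to a new reference and go to Step 5. Otherwise, make the critical edges explicit.
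2. Starting from $(x^\circ,h^\circ)$, compute a tight pair $(x,h)$ for $\hat c$ and the supplies after the move. Put $G=(c-\hat c)\cdot x=r(h)\cdot x$. If $G=0$, return $(x,h)$.
3. Call a scale *blocked* if more than $n^2/L$ of its edges are critical at $h$. If there is a largest blocked scale $j^*$ and $G\le2^{j^*}U$, create a reference by Lemma 3.1 and go to Step 5.
4. Make explicit all critical edges of unblocked scales. For every $k$ and $j$, also make explicit all edges whose ends belong to a common uncrowded window. Go to Step 2.
5. Rebuild the classes and solve the current instance from scratch.

Step 2 has a valid starting point. After Step 1, every edge with $\hat c_e\ne c_e$ has $\hat r_e(h^\circ)>0$. Thus $(x^\circ,h^\circ)$ is tight for $\hat c$, and it stays tight as more edges become explicit.

The output is exact. Since $\hat c\le c$, we have $r(h)\ge0$, and $G=0$ is complementary slackness.

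The following two lemmas, proved in Appendix C, show that the algorithm always makes progress.

**Lemma 3.1.** *Under the condition of Step 3, we can construct in expected time $\widehat O(n^2)$ a reference that at least halves $\mu_e$ for every critical edge of scale $j^*$.*

**Lemma 3.2.** *After Step 4, the next execution of Step 2 produces a gap $G'\le G/2$.*

### 3.2 THE CONSTRUCTION FOR BATCH PRICING

For each reference, concatenate Euler tours of the trees in its support, including isolated points. Order the old sources and the old targets by first visit.

Store the implicit edges of each class $(k,\rho)$ in a two-dimensional range tree, using the orders of reference $k$. Building all these trees takes $\widehat O(n^2)$ time. Deleting or restoring an edge takes polylogarithmic time. So do counting, uniform sampling and reporting (per edge) in a rectangle.

**Lemma 3.3.** *Let $(x,h)$ be tight for $c$ or $\hat c$, with a current supply vector. Let $T\le D$, and suppose that $x$ has $O(\sigma D)$ $T$-components. Write $P(v)$ for the component of $v$. Suppose we are given a nonnegative function $d$ on ordered pairs of components that vanishes on the diagonal, obeys the triangle inequality, and satisfies*
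$$d(P(a),P(b))\le r_{ab}(h)\qquad\text{for all }(a,b)\in\operatorname{supp}x^k.$$
*Put $g=h-h^k$. For any $\lambda$, the set of old edges satisfying*
$$g_a-g_b+d(P(a),P(b))>\lambda \tag{7}$$
*can be partitioned into rectangles in the orders of reference $k$ in $\widehat O(\sigma U)$ time.*

The proof is in Appendix D. Its main idea is that every row and column of the Boolean matrix (7) comes from a level set covered by Lemma 2.3. The matrix therefore has few corners, which we can find without reading all its entries.

By Lemma 2.2, the assumption on the number of components holds whenever $0<T\le D$. Taking $d=0$ and $\lambda=7\rho/8$ lets us count and report the critical edges in Steps 1, 3 and 4.

For Step 2, we transfer the supply in batches of at most $D$ units. Edges carrying more flow than the batch size survive the batch and can be contracted. Lemma 3.3 then finds the constraints missing from the contracted problem. Appendix E proves the resulting bound, in which $\mathsf{APSP}(N)$ denotes the time for all-pairs shortest paths on $O(N)$ vertices with nonnegative integer weights of size $n^{O(1)}$.

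**Lemma 3.4.** *With $M$ explicit edges, Step 2 takes expected time*
$$\widehat O\Bigl(\sigma n\sqrt M+\frac nD\bigl(L^4\sigma U+\mathsf{APSP}(\sigma D)\bigr)\Bigr).$$

### 3.3 COMPLEXITY ANALYSIS

**Theorem 3.5.** *Under (3), the expected amortized update time is*
$$\widehat O\left(\frac{Ln^2}{\tau}+\frac{\sigma n^2}{\sqrt L}+\frac{\sigma L^4\tau n^2}{D}+\frac nD\,\mathsf{APSP}(\sigma D)\right). \tag{8}$$

*Proof.* Consider the sum of the bit lengths of all $\mu_e$, which is initially at most $mnJ$. By (6) and Lemma 3.1, each new reference decreases it by more than $n^2/L$. Hence a phase has at most $K$ references. Initialization, Lemma 3.1 and Step 5 therefore cost $\widehat O(Ln^2)$ per phase.

The gap $G$ is a polynomially bounded nonnegative integer. By Lemma 3.2, each update executes Step 2 only $O(\log n)$ times.

For fixed $k$ and $j$, every point belongs to two windows, so the uncrowded windows contain $O(n^2/(KL))$ pairs in total. One execution of Step 4 thus makes $O(Jn^2/L)$ edges explicit. Including Step 1 and the new points, we get $M=\widehat O(n^2/L+\tau n)=\widehat O(n^2/L)$.

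Apart from creating references, Steps 1, 3 and 4 take $\widehat O(L^4\sigma U+M)$ time. Adding Lemma 3.4 gives (8). ∎

*Proof of Theorem 1.1.* Put $\sigma=\sigma_1(m,n)\ge\sigma_D(m,n)$, which can be computed in $O(n^2)$ time. If $\sigma>n^{1/25}$, recompute after each update. Otherwise choose
$$L=\lceil n^{2/25}\rceil,\qquad \tau=\lceil n^{3/25}/\sigma\rceil,\qquad D=\lceil n^{12/25}/\sigma\rceil.$$
These satisfy (3) for large $n$. With the cubic Floyd–Warshall algorithm, each term of (8) is $\widehat O(\sigma n^{49/25})$. The count of exceptional sizes is Lemma F.1. ∎

*Proof of Theorem 1.2(1).* Take $D=\lceil\sqrt n\rceil$. Lemma F.2 gives $\sigma=\sigma_D(m,n)=n^{o(1)}$. With $L=\lceil n^{2/25}\rceil$ and $\tau=\lceil n^{3/25}\rceil$, condition (3) holds and the first three terms of (8) are $\widehat O(n^{1.96})$.

Alman & Vassilevska Williams (2026, Theorem 2) solve directed APSP on $N$ vertices with polynomially bounded integer weights and no negative cycles in $O(N^{2.9995})$ time. The last term of (8) is therefore $\widehat O(n^{1.99975})$. ∎

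## 4 HARDNESS FOR RATIONAL RATIOS

We use the standard vector–matrix–vector reduction of Henzinger et al. (2015). They show that, under the OMv conjecture, polynomial preprocessing of an $\ell\times\ell$ Boolean matrix $Y$ does not allow $\ell$ online Boolean queries $u^\top Yv$ to be answered in $O(\ell^{3-\varepsilon})$ total time with error probability at most $1/3$.

*Proof of Theorem 1.2(2).* Take sources $a_i,a'_i$ and targets $b_i,b'_i$ for $1\le i\le\ell$, together with one more source $a_*$ and target $b_*$. Give cost $1$ to the following edges and cost $2$ to all others:

- $(a_i,b_i)$ and $(a'_i,b'_i)$ for every $i$;
- $(a_i,b'_j)$ when $Y_{ij}=1$;
- $(a_*,b_i)$ when $u_i=1$, and $(a'_j,b_*)$ when $v_j=1$.

The first group matches every point except $a_*$ and $b_*$. An augmenting path of cost-1 edges must have the form $a_*,b_i,a_i,b'_j,a'_j,b_*$. By integrality of the assignment polytope, the normalized OT cost equals $1$ exactly when $u^\top Yv=1$.

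If $\theta=p/q$, take $p$ copies of every source and $q$ copies of every target. This preserves the normalized cost and gives $m=\theta n$. A query needs $p+q$ updates. Padding with trivial updates if necessary, $\ell$ queries would take $O(\ell^{3-\varepsilon})$ time. ∎

## 5 CONCLUSION

For almost all sample sizes, exact OT with general costs can be maintained polynomially faster than it can be recomputed. The familiar case of equal sizes is, under OMv, a hard exception.

Our bounds are amortized, and we make no claim of practical speed. We do not handle arbitrary real weights. The optimal exponent remains open, as does the complexity of the size pairs covered by neither our upper bounds nor our lower bound.

## A RELATED WORK

**Dynamic flows and matchings.** Chen et al. (2024) and van den Brand et al. (2024) maintain thresholded or approximate minimum-cost flows when edges are only inserted or only deleted. Sankowski (2007) maintains the size of a maximum matching in subquadratic time under single-edge updates. Our updates raise and lower $\Theta(n)$ costs at once, and we maintain an exact plan.

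**Arithmetic of transport plans.** The nondegeneracy of (1) for coprime sizes is classical (Klee & Witzgall, 1968). Hosseini & Steinerberger (2022) relate the sparsity of plans to $\gcd(m,n)$. Lemma 2.2 is a quantitative form of nondegeneracy. Lemma 2.3 is an elementary monotonicity statement in the spirit of Granot & Veinott (1985).

**Algorithmic tools.** Indexing reduced costs by Euler tours comes from Xu & Ding (2024) and Anonymous (2027), building on Tarjan (1997). We keep tours of earlier solutions fixed and do not use their data structures. We also borrow contraction of high-flow edges (Orlin, 1993), recursive contraction over time (Eppstein, 1994), sampling of violated constraints (Clarkson, 1995), orders with few crossings (Chazelle & Welzl, 1989), and unique representations for comparing sequences (Sundar & Tarjan, 1994).

## B PROOFS OF LEMMAS 2.2 AND 2.3

*Proof of Lemma 2.2.* Let $N$ be the number of $\eta$-components and $V$ the point set. The remaining support edges form a forest on the components, so more than $N/2$ components meet at most three of them. Fewer than $N/4$ components have more than $4|V|/N$ points. Thus more than $N/4$ components meet at most three such edges and have at most $4|V|/N$ points.

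At most $\min\{\|z\|_0,\|z\|_1/\eta\}$ components $P$ have $|z(P)|>\eta$. If $N/4$ is at most this minimum, we are done.

Otherwise one of the components above has $|z(P)|\le\eta$. Let it contain $p$ sources and $q$ targets. Flow conservation gives $|pn-qm|\le4\eta$. By (2),
$$\frac{4|V|}{N}(D+4\eta)\ge\frac n\sigma,$$
so $N=O(\sigma(\eta+D))$. ∎

*Proof of Lemma 2.3.* Put $g=h-h'$. On an edge $(a,b)\in\operatorname{supp}x$ we have $h_a-h_b=c_{ab}\ge h'_a-h'_b$, so $g_a\ge g_b$. Such an edge can leave $S$ but cannot enter it. Hence $(\operatorname{div}x)(S)=x(\partial S)$. Symmetrically, $(\operatorname{div}x')(S)=-x'(\partial S)$. Subtracting proves the claim. ∎

## C PROOFS OF LEMMAS 3.1 AND 3.2

*Proof of Lemma 3.1.* Put $\beta=2^{j^*-2}$, which is an integer because critical edges have scale at least $2$. Give each edge the cost $r_e(h)$. Add a hub $o$ with arcs $v\to o$ of cost $\beta$ and arcs $o\to v$ of cost $0$. Solve this instance for the supplies $\operatorname{div}x$.

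Let $z$ be the optimal flow on the original edges, with cycles canceled. Let $y$ be optimal potentials with $y_o=0$. The hub arcs force $0\le y_v\le\beta$, and $(z,h+y)$ is a tight pair for $c$.

The flow $x$ is feasible at cost $G$, so at most $G/\beta\le4U$ units pass through the hub. Hence $\|\operatorname{div}z-\operatorname{div}x\|_1\le8U$, and the restriction of $(z,h+y)$ to the old points is a reference.

For a critical edge of scale $j^*$, inequality (6) gives
$$r_e(h+y)\le r_e(h)+\beta<\mu_e/4+\mu_e/4=\mu_e/2.\qquad∎$$

*Proof of Lemma 3.2.* Let $\hat c'$ be the new surrogate, $\hat r'$ its reduced costs, and $x'$ the new flow. We have $\hat c\le\hat c'\le c$, so $\hat r'(h)\ge0$. The flows $x$ and $x'$ have the same divergence, and $x'$ is optimal for $\hat c'$. Therefore

$$\hat r'(h)\cdot x'\le\hat r'(h)\cdot x\le r(h)\cdot x=G. \tag{9}$$

Only edges that are still implicit and have $\mu_e\ge4$ contribute to $G'$, each at most $\gamma\mu_ex'_e$. If such an edge is not critical at $h$, then $\hat r'_e(h)\ge\rho_e/8\ge\mu_e/16$. By (9), these edges contribute at most $16\gamma G$. This settles the case in which no scale is blocked.

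Otherwise $G>2^{j^*}U$, and all remaining critical edges have scale at most $j^*$. Fix $k$ and $j\le j^*$. Let $R$ be the set of remaining critical edges with $k(e)=k$ and scale $j$, and put $g=h-h^k$. By (5), every $e=(a,b)\in R$ satisfies
$$\mu_e/2\le7\rho_e/8<g_a-g_b\le\rho_e<2^{j+1}.$$
Its ends therefore belong to a common window. That window is crowded, since $e$ is still implicit.

Let $W$ be the union of the crowded windows. There are $O(KL)$ of them, so $W$ has length $O(KL2^j)$. For an old point $v$, let $\psi_v$ be the length of $W\cap(-\infty,g_v]$. This is a nondecreasing, 1-Lipschitz function of $g_v$, and it has three properties.

1. For $e=(a,b)\in R$, we have $\psi_a-\psi_b=g_a-g_b\ge\mu_e/2$.
2. For every old edge, $\psi_a-\psi_b\ge-\max\{0,g_b-g_a\}\ge-\hat r'_{ab}(h)$. Here we use $\hat r'_{ab}(h)=\hat r'_{ab}(h^k)+g_b-g_a$ and the nonnegativity of both reduced costs.
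3. On $\operatorname{supp}x^k$ we have $g_a\le g_b$. Hence $\psi\cdot\operatorname{div}x^k\le0$.

Let $\bar x'$ be the restriction of $x'$ to the old edges. Then $\|\operatorname{div}\bar x'-\operatorname{div}x^k\|_1=O(U)$. Property 3 gives
$$\sum_{(a,b)\text{ old}}x'_{ab}(\psi_a-\psi_b)=\psi\cdot\operatorname{div}\bar x'\le O(UKL2^j).$$
Combining this with properties 1 and 2 and with (9), we obtain
$$\tfrac12\sum_{e\in R}\mu_ex'_e\le O(UKL2^j)+G.$$

Summing over $k$ and $j\le j^*$ yields
$$G'\le\gamma\cdot O\bigl(KJG+K^2L\,2^{j^*}U\bigr)\le O(\gamma K^2L)\,G.$$
The hidden constant does not depend on $\gamma$, so our choice of $\gamma$ gives $G'\le G/2$. ∎

## D PROOF OF LEMMA 3.3

Let $Z$ be the Boolean matrix defined by (7). Any entry can be evaluated in constant time. Call an edge *heavy* if $x_e>T$, and let $N=O(\sigma D)$ be the number of $T$-components.

### D.1 ROWS AND COLUMNS COME FROM SMALL CUTS

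Let $\bar x$ be the restriction of $x$ to the old heavy edges. The edges that are not heavy carry at most $NT=O(\sigma D^2)=O(U)$ flow. The edges at new points also carry $O(U)$ flow. Hence $\|\operatorname{div}\bar x-\operatorname{div}x^k\|_1=O(U)$.

For a component $Q$, consider the potentials
$$h^+_v=h_v+d(P(v),Q),\qquad h^-_v=h_v-d(Q,P(v)).$$
Both have zero reduced cost on the heavy edges. By the triangle inequality and the assumption on $d$, both have nonnegative reduced cost on $\operatorname{supp}x^k$. Since the reference is tight for both $c$ and $\hat c$, Lemma 2.3 applies to $(\bar x,h^\pm)$ and $(x^k,h^k)$.

A column $b\in Q$ of $Z$ is obtained by thresholding $h^+-h^k$. A row $a\in Q$ is obtained by thresholding $h^--h^k$. This proves the following statement.

> **(∗)** For every row or column of $Z$, some set $S$ of old points separates its ones from its zeros, with $x^k(\partial S)=O(U)$ and with total flow $O(U)$ on the heavy edges of $x$ crossing $S$.

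The heavy edges at new points are included in the last bound, as they add only $O(U)$.

### D.2 TWO GOOD LAYOUTS

A *layout* orders the rows and columns and gives a nonnegative weight to each *gap* between consecutive rows or columns. We pad $Z$ with a border of zeros, and give the border gaps weight zero. Put $\eta_0=\sqrt{U/\sigma}\ge D$. A layout is **good** if:

- **(G1)** for every $\eta\ge\eta_0$, only $O(\sigma\eta)$ gaps have weight at most $\eta$;
- **(G2)** in each row and each column, the gaps across which the value changes have total weight $O(U)$.

**The reference layout** uses the Euler tour orders of reference $k$. The weight of a gap is the smallest $x^k$-flow on the tour between the two first visits, or zero between different trees.

Each support edge occurs in at most two row gaps and two column gaps. Thus (G2) follows from (∗). By Lemma 2.2 and (4), the number of gaps of weight at most $\eta$ is $O(\sigma\eta+U/\eta)=O(\sigma\eta)$, which is (G1).

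**The sorted layout** groups rows by $T$-component and sorts each group by $g$. Gaps between groups have weight zero. For a gap inside a group, consider the tree paths in $x$ joining two rows of that group on opposite sides of the gap. Its weight is the maximum, over these paths, of the minimum flow on the path. Columns are treated in the same way. These weights are used only in the analysis.

A column changes value at most once in each group. If it changes across a gap, its set $S$ cuts a heavy edge of that component whose flow is at least the gap's weight. The same holds for rows, so (∗) gives (G2).

For $\eta\ge\eta_0\ge T$, no $\eta$-component has rows on both sides of a row gap of weight at most $\eta$, and likewise for columns. The number of such gaps is therefore at most a constant times the number of $\eta$-components. Lemma 2.2 gives (G1).

### D.3 GOOD LAYOUTS HAVE FEW CORNERS

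A row gap $(a,a')$ and a column gap $(b,b')$ form a **corner** if
$$Z_{a'b'}-Z_{a'b}-Z_{ab'}+Z_{ab}\ne0.$$
By (G1), there are $O(\sigma^2\eta_0^2)=O(\sigma U)$ pairs of gaps whose weights are both at most $\eta_0$.

For any other corner, the larger weight lies in $(\eta,2\eta]$ for some $\eta=2^i\eta_0$. Suppose it belongs to the row gap, the other case being symmetric. Then one of the columns $b,b'$ changes across this row gap.

By (G1), only $O(\sigma\eta)$ columns are adjacent to gaps of weight at most $2\eta$. By (G2), each changes across $O(U/\eta)$ gaps of weight greater than $\eta$. This gives $O(\sigma U)$ corners for each of the $O(\log n)$ values of $\eta$. Both layouts therefore have $\widehat O(\sigma U)$ corners.

### D.4 FINDING THE RECTANGLES

**Corners in the sorted layout.** In a block $P\times Q$, the ones of each row form a prefix whose length is nondecreasing down the block. Binary search finds each maximal group of equal rows.

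Every increase in prefix length creates a corner, except possibly the increase to the full width. We thus cover the ones by $O(N^2)+\widehat O(\sigma U)=\widehat O(\sigma U)$ disjoint rectangles, within the same time bound. Testing their vertices gives all corners of the sorted layout.

**Corners in the reference layout.** Test directly all pairs of gaps of weight at most $\eta_0$. Next fix $\eta=2^i\eta_0$, and let $X$ be the set of columns adjacent to reference gaps of weight at most $2\eta$.

Order $X$ as in the sorted layout. For each row $a$, let $w_a$ be the vector of consecutive differences of its entries on $X$, starting from zero. As $a$ advances in the sorted layout, each corner changes at most one coordinate of $w_a$, by a known amount.

Store all the vectors $w_a$ as persistent complete binary trees. Use a dictionary on leaf values and on pairs of child identifiers, so that equal subtrees receive the same identifier. This takes $\widehat O(\sigma U)$ time.

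For any two rows $a,a'$, we can now descend both trees and skip equal subtrees. This lists the coordinates where $w_a$ and $w_{a'}$ differ, in polylogarithmic time each. Their number is at most twice the number of columns of $X$ on which the rows differ, and prefix sums recover those columns.

Do this for every reference row gap with weight in $(\eta,2\eta]$. By (G2), the total output is $|X|\cdot O(U/\eta)=O(\sigma U)$. Testing the two reference gaps next to each listed column finds all corners whose row gap has weight in $(\eta,2\eta]$ and whose column gap has weight at most $2\eta$. Repeating this for all $\eta$, and with rows and columns exchanged, finds every corner.

**From corners to rectangles.** Sweep the rows of the reference layout, keeping the maximal runs of ones in a search tree. A run continues unchanged unless a corner occurs at one of its interior or bounding gaps. Each corner ends at most one run and starts at most one. The lifetimes of the runs are the required $\widehat O(\sigma U)$ disjoint rectangles. ∎

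## E PROOF OF LEMMA 3.4

The transfer consists of $n$ units for a source and $m$ units for a target. We process it recursively.

A call receives a number $T$ of units, the current tight pair for $\hat c$, and a list of explicit edges. It computes the $T$-components. For every ordered pair of distinct components, it keeps only one listed edge of minimum reduced cost. If $T>D$, it passes the shortened list to two successive calls with $\lceil T/2\rceil$ and $\lfloor T/2\rfloor$ units. Otherwise the call is a *leaf*.

### E.1 FINDING THE CONSTRAINTS OF A LEAF

Let $(x,h)$ be the pair at the start of the leaf. By Lemma 2.2, there are $N=O(\sigma D)$ components.

Initialize a graph $H$ on the components with the listed edges and the support edges of all references. Use the lengths $\hat r_e(h)$, and always retain only a shortest edge for each ordered pair. Let $d$ be the shortest-path distance in $H$, capped at a polynomially bounded number $\Lambda$ that exceeds all reduced costs. Then $d$ satisfies the assumptions of Lemma 3.3 for every reference.

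Call an implicit edge $(a,b)$ *missing* if $\hat r_{ab}(h)<d(P(a),P(b))$. For class $(k,\rho)$, equation (5) turns this into (7) with $\lambda=\rho$. In $\widehat O(L^4\sigma U)$ time we can therefore count all missing edges and prepare to sample them uniformly.

While their number $F$ is positive, add $2N^2$ independent samples to $H$ and recompute $d$. Distances only decrease, so no edge becomes missing.

Fix an ordered pair of components and sort its missing edges by length. The $i$-th remains missing only if none of the first $i$ is sampled. The expected number that remain is thus at most
$$\sum_{i=1}^{F}(1-i/F)^{2N^2}\le\frac{F}{2N^2}.$$
Summing over the pairs shows that a round at least halves $F$ in expectation. The loop ends after $O(\log n)$ expected rounds.

Now let $y$ be constant on components, and suppose that $h+y$ has nonnegative reduced costs on $H$. For every implicit edge, $d(P(a),P(b))\le\hat r_{ab}(h)<\Lambda$, so the cap is inactive and
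$$y_a-y_b\le d(P(a),P(b))\le\hat r_{ab}(h).$$
Thus $h+y$ is feasible on all implicit edges. It is feasible on all listed edges as well.

### E.2 SOLVING A LEAF

Solve the transportation problem for the supplies after these $T$ units, using only the edges of $H$, the support of $x$, and the edges at the new point. This instance has $O(n+N^2)=O(\sigma U)$ edges. It is feasible, because flow can be shifted directly from the point being emptied to the new point.

To break ties, use the costs $(|V|+1)\hat c_e+\mathbf 1[e\notin\operatorname{supp}x]$, where $V$ is the point set. Let $x'$ be an optimal flow supported on a forest. It is also optimal for $\hat c$, since a simple residual cycle of negative $\hat c$-cost would still be negative after the perturbation. Let $h'$ certify its optimality for $\hat c$ on this sparse instance.

Decompose $x'-x$ into paths and cycles that agree with its signs. Suppose that a cycle occurs. Its $\hat c$-cost is nonnegative, since $x$ was optimal. Because $\operatorname{supp}x$ is a forest, the cycle contains an edge outside that support, and it increases every such edge. Its perturbed cost is therefore positive, and subtracting it would improve $x'$.

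Hence only paths occur. Their total value is $T$, so

$$|x'_e-x_e|\le T\qquad\text{for every edge }e. \tag{10}$$

All edges with $x_e>T$ remain in the support. It follows that $h'-h$ is constant on components. By Section E.1, $h'$ is feasible on all implicit and listed edges.

### E.3 THE RECURSION

Consider a call with $T$ units and one of its descendant leaves with $T'$ units. By (10), an edge that started the call with flow greater than $T$ starts the leaf with flow greater than $T'$. Throughout the call, the potentials therefore shift uniformly on each of its $T$-components.

Consequently, a discarded edge inside a component keeps its reduced cost. A discarded edge between components remains at least as expensive, in reduced cost, as the edge kept for that pair. By induction up the recursion, every leaf returns a tight pair for the whole instance.

A shortened list has at most $\min\{M,O(\sigma^2T^2)\}=O(\sigma T\sqrt M)$ edges. Each level has $O(n/T)$ calls, and $T=\Omega(D)$. Computing components and shortening lists thus takes $\widehat O(\sigma n\sqrt M+n^2/D)$ time in total.

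There are $O(n/D)$ leaves, each taking expected time $\widehat O(L^4\sigma U+\mathsf{APSP}(\sigma D))$. All random choices are fresh, so these bounds hold conditionally on any history. ∎

## F THE ARITHMETIC OF THE SIZES

**Lemma F.1.** *For every $n$ and $t\ge1$, at most $n^{1+o(1)}/t$ values $m=\Theta(n)$ have $\sigma_1(m,n)>t$.*

*Proof.* Such an $m$ admits $(p,q)\neq(0,0)$ with $(p+q)(1+|pn-qm|)<n/t$. This forces $1\le q<n/t$, and $qm$ lies within $n/(tq)$ of a multiple of $n$.

Put $\delta=\gcd(q,n)$. As $m$ runs over $n$ consecutive integers, $qm\bmod n$ takes each multiple of $\delta$ exactly $\delta$ times. At most $2n/(tq)+\delta$ of these integers qualify.

Now sum over $q<n/t$. The first terms total $O(n\log n/t)$. The second terms total at most $\sum_{\delta\mid n}\delta\cdot n/(t\delta)=n^{1+o(1)}/t$, by the divisor bound. ∎

**Lemma F.2.** *If $\theta>0$ is algebraic and irrational, $m=\lfloor\theta n\rfloor$ and $D=\lceil\sqrt n\rceil$, then $\sigma_D(m,n)=n^{o(1)}$.*

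*Proof.* If $q=0$ or $q>D$, the left side of (2) is at least $n$.

For the remaining case, Roth's theorem (1955) gives, for every $\varepsilon>0$, a constant $\kappa>0$ such that $|q\theta-p|\ge\kappa q^{-1-\varepsilon}$ for all integers $p$ and $q\ge1$. For $1\le q\le D$,
$$D+|pn-qm|\ge D+n|q\theta-p|-q\ge\kappa nq^{-1-\varepsilon}.$$
The left side of (2) is then at least $\kappa n^{1-\varepsilon}$. Thus $\sigma_D=O(n^\varepsilon)$ for every $\varepsilon>0$. ∎
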